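\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\eps{\epsilon}
\def\re{{\rm Re\,}}
\def\Lev{{\cal L}}
\def\Hel{{\cal H}}

\begin{document}

\title{Dimension-Free Deconvolution of Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate an arbitrary distribution function on $\R^d$, in the sense of the L\'evy metric, from $n$ observations whose coordinates carry independent errors with a known common law. Without errors, one value of the function can be estimated from a number of observations that does not depend on $d$, and the whole function from a multiple of $d$. We determine all error laws for which this remains true. A symmetric law has this property if and only if its support is bounded and its characteristic function has only real zeros. For bounded errors without the property, the sample size needed for one value is polynomial in $d$, with a degree that tends to infinity as the accuracy is refined. For standard uniform errors the minimax L\'evy error is asymptotic to $\log\log(n/d)/\log(n/d)$, provided $n/d\to\infty$ and $d\geq\log^5(n/d)$.
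\end{abstract}

\section{Introduction}

We start in dimension one. A sample is drawn from $X=Y+Z$, where $Y$ has an unknown distribution function $F$ and the error $Z$ is independent of $Y$ with a known law $\mu$. Fourier methods recover $F$ by dividing by the characteristic function of $\mu$, see Fan (1991). Real zeros of that function are therefore regarded as an obstacle. Ways around it have been developed by Hall and Meister (2007), Delaigle and Meister (2011), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021).

The standard example with real zeros is the Uniform$[0,1)$ law. Here $X$ has density $g(x)=F(x)-F(x-1)$, and telescoping gives
\begin{equation}\label{tele}
F(x)=\sum_{i\geq0}g(x-i),\qquad 1-F(x)=\sum_{i\geq1}g(x+i).
\end{equation}
Both formulas are {\em one-sided}, in that they use $g$ on one side of $x$ only. Van Es (2011) combines the two, while Groeneboom and Jongbloed (2003) use maximum likelihood.

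Now let $\mathbf X_1,\ldots,\mathbf X_n$ be independent copies of
$$
\mathbf X=\mathbf Y+\mathbf Z\in\R^d .
$$
The vector $\mathbf Y$ has an arbitrary distribution function $F$. The coordinates of $\mathbf Z$ have law $\mu$ and are independent of each other and of $\mathbf Y$. We write $G$ for the distribution function of $\mathbf X$ and $G_n$ for its empirical version.

For uniform errors and $d=2$, Bene\v{s}ov\'a, Van Es and Tegelaar (2011) obtained four one-sided inversion formulas and combined the resulting density estimators optimally. They noted that their construction needs $2^d$ inversions in dimension $d$, so that its complexity grows rapidly. The statistical cost grows as well, since a product of $d$ univariate inverses typically has a variance that is exponential in $d$. Work on multivariate deconvolution, such as Dedecker and Michel (2013), and on the related multivariate current status model, such as Groeneboom (2013) and Gao and Wellner (2013), keeps $d$ fixed. We ask when growth with $d$ can be avoided in estimating $F$.

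\bigskip

Since nothing is assumed about $F$, we measure accuracy as in the L\'evy metric. With $\one=(1,\ldots,1)$, an estimate $\hat F$ is called {\em $\eps$-accurate at $x$} if
\begin{equation}\label{acc}
F(x-\eps\one)-\eps\ \leq\ \hat F(x)\ \leq\ F(x+\eps\one)+\eps .
\end{equation}
The L\'evy distance $\Lev(\hat F,F)$ is the infimum of the $\eps$ for which (\ref{acc}) holds for all $x$. We do not require $\hat F$ to be a distribution function. Let $N_0(d,\eps)$ be the least $n$ for which some estimator is $\eps$-accurate at a given point with probability at least $3/4$, for every $F$. By translation the point is immaterial. Define $N(d,\eps)$ in the same way, with accuracy required at all points simultaneously.

Without errors, $N_0$ is bounded in $d$ and $N$ is of order $d$. Our main result, Theorem \ref{main}, gives a necessary and sufficient condition on $\mu$ for the same orders to hold in deconvolution. No regularity of $\mu$ is assumed. For symmetric laws the condition is that
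\begin{center}
{\em $\mu$ has bounded support and its characteristic function has only real zeros.}
\end{center}
Uniform, symmetric triangular and Epanechnikov errors satisfy it. Normal and Laplace errors do not, and neither do certain bounded errors arbitrarily close to the uniform law. So in high dimension the real zeros that trouble Fourier methods do not affect the growth in $d$, whereas zeros off the real line do. For bounded errors that violate the condition, Theorem \ref{poly} shows that $N_0$ is polynomial in $d$, with a degree that is unbounded as $\eps\to0$.

The price for independence of $d$ is paid in the dependence on $\eps$. For uniform errors we prove that $\log(N/d)\sim\eps^{-1}\log(1/\eps)$, uniformly in $d\geq\eps^{-5}$. For a class of bounded errors with mass of order $t^\alpha$ within distance $t$ of their right endpoint, $\log(N/d)$ is of order $\eps^{-\alpha}$ up to logarithmic factors, again for $d$ above a power of $1/\eps$.

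\bigskip

The closest earlier work is on {\em population recovery}, introduced by Dvir, Rao, Wigderson and Yehudayoff (2012). There a distribution on $\{0,1\}^d$ is estimated from strings whose bits are erased or flipped at random. Moitra and Saks (2013) brought complex analysis to this problem. Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017) showed that one probability can be estimated at a cost independent of $d$ under erasures, whereas flips cost $\exp(cd^{1/3})$. We take from these papers the idea of analytically continuing a generating function. Our result for uniform errors rests on a reduction to erasures, and Remark \ref{credit} says what is new in it. For a general error law no such reduction is at hand. To our knowledge the characterization, and the role of the complex zeros in it, are new.

In Section \ref{inversion} we derive inversion formulas whose size does not depend on $d$. Section \ref{estimation} contains the characterization and Section \ref{rates} the rates of convergence. Examples follow in Section \ref{examples}, and all proofs are in Section \ref{proofs}. Unless stated otherwise, $c$ and $C$ are positive constants that depend on $\mu$ only.

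\section{Inversion formulas}\label{inversion}

Let $Z$ have law $\mu$, let $\beta\leq\infty$ be the right endpoint of its support, and put $\Lambda(s)=\ex e^{sZ}$. The following condition guarantees that $\mu$ admits an approximate version of the second formula in (\ref{tele}).

\medskip

\noindent{\bf Condition $M$}

{\em We have $\beta<\infty$, and $v=0$ is the only function in $L^1(0,\infty)$ that satisfies
\begin{equation}\label{WH}
\int v(x-z)\,\mu(dz)=0\quad\mbox{for almost all }x>\beta .
\end{equation}}

The letter stands for minimum phase, the name that signal processing gives to filters without zeros in a half plane.

\begin{lem}\label{zeros}
If $\beta<\infty$ and $\ex e^{c|Z|}<\infty$ for some $c>0$, then Condition $M$ holds if and only if $\Lambda(s)\neq0$ for $\re s>0$. In particular, a symmetric law satisfies Condition $M$ if and only if it has bounded support and its characteristic function has no zeros in $\mathbb C\setminus\R$.
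\end{lem}

When $\beta<\infty$ we may shift the errors so that $\beta=0$. We do so throughout, except where a specific law is named. Write
$$
Kb(y)=\ex b(y+Z),\qquad p(t)=\Pr(Z>-t),\quad t>0 .
$$
Then $p(t)>0$, and if $b$ vanishes on a half line $(-\infty,y_0]$, so does $Kb$. Fix $0<\eps<1$ and put
$$
\eta=\frac\eps3,\qquad p=p(\eta),\qquad \delta=\frac{\eps p}{12},\qquad r=1+\frac p4,\qquad
m=\Big\lceil\frac5p\log\frac4\eps\Big\rceil,
$$
$$
a(y)=\tfrac12\min(y^+/\eta,1),\qquad \phi(y)=2a(y-2\eta),\qquad \chi=\phi\cdot(1-Ka).
$$
A bounded continuous real function $b$ is called an {\em approximate inverse} if
\begin{equation}\label{appr}
Kb=0\ \mbox{ on }(-\infty,2\eta]\qquad\mbox{and}\qquad \|Kb-\chi\|_\infty\leq\delta .
\end{equation}
It is called {\em one-sided} if, in addition, $b$ has bounded variation and $b$ itself vanishes on $(-\infty,2\eta]$. These notions are univariate and do not involve $d$. Given $b$, define for $u\in\R^d$
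\begin{equation}\label{T}
T(u)=\frac1{2\pi i}\oint_{|w|=\tau}\ \prod_{j=1}^d\big(1-a(u_j)-wb(u_j)\big)
\Big(\frac{r^2-1+w}{r^2w}\Big)^m\frac{dw}{1-w}.
\end{equation}
This does not depend on $\tau\in(0,1)$. It is a real linear combination of the first $m$ coefficients of the product, viewed as a polynomial in $w$. So it can be computed in $O(dm)$ operations.

\begin{lem}\label{Inversion}
Let $b$ be an approximate inverse. For all $d$, $F$ and $x$,
\begin{equation}\label{inv}
F(x)-\frac\eps2\ \leq\ \int T(u-x)\,dG(u)\ \leq\ F(x+\eps\one)+\frac\eps2 .
\end{equation}
If $V\geq1$ bounds $|b|$, then $|T|\leq2(2dV)^m$. If $b$ is one-sided and $V\geq1$ bounds its total variation, then $|T|\leq(2V)^m$, and any two distribution functions $G,G'$ on $\R^d$ satisfy
\begin{equation}\label{stab}
\sup_x\Big|\int T(u-x)\,d(G-G')(u)\Big|\leq 2(4V)^m\|G-G'\|_\infty^\theta ,
\end{equation}
where $\theta\in(0,1]$ is an absolute constant.
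\end{lem}

The idea is the following. At $w=1$ the product in (\ref{T}) is a product of univariate inverses. It has the right expectation, but its size can be exponential in $d$. If $b$ is one-sided, then $b(u_j)\neq0$ forces $a(u_j)=1/2$, so near $w=0$ the product is bounded by one. Its {\em expectation} is bounded by one on a disc that contains both $0$ and $1$, and this disc does not depend on $d$. Formula (\ref{T}) continues the expectation from $0$ to $1$.

The next lemma provides approximate inverses. For quantitative statements we use the assumption
\begin{equation}\label{ordinary}
\int_{-\infty}^\infty|\Lambda(it)|^{-\gamma}\,\frac{dt}{1+t^2}<\infty\quad\mbox{for some }\gamma>0,
\end{equation}
a form of ordinary smoothness that allows real zeros.

\begin{lem}\label{exist}
Let $0<\eps<1$.

\noindent{\rm(i)} Under Condition $M$ there is a one-sided approximate inverse.

\noindent{\rm(ii)} If $\mu$ has bounded support, there is an approximate inverse.

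\noindent{\rm(iii)} If $\mu$ has bounded support and satisfies Condition $M$ and (\ref{ordinary}), there is a one-sided approximate inverse with total variation at most $\delta^{-C}$.
\end{lem}

For Uniform$[0,1)$ errors there is a sharper formula, in which a single count replaces the $2^d$ inversions. For $0<h<1$ put
$$
I_h=\bigcup_{i\geq1}[i,i+h),\qquad Q(u)=\#\{j: u_j\in I_h\}.
$$
Let $L_k(t)=\sum_i\binom ki(-t)^i/i!$ be the Laguerre polynomials. For $0<\rho\leq1$ and $\lambda>0$ define
$$
\omega(k)=\rho^k\int_0^\lambda e^{-t}L_k\Big(\frac{1-h+h\rho}{h\rho}\,t\Big)dt,\qquad k=0,1,\ldots
$$

\begin{lem}\label{Laguerre}
We have $|\omega(k)|\leq\rho^k\lambda e^{\lambda/(2h\rho)}$. For Uniform$[0,1)$ errors and all $d$, $F$ and $x$,
$$
\Big|\ex\omega(Q(\mathbf X-x))-\frac1{h^d}\int_{[0,h]^d}F(x+u)\,du\Big|\leq2e^{-\lambda/2}.
$$
\end{lem}

\section{Estimation of the distribution function}\label{estimation}

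Replacing $G$ by $G_n$ in (\ref{inv}) gives the estimator
\begin{equation}\label{est}
\hat F_n(x)=\frac1n\sum_{k=1}^nT(\mathbf X_k-x).
\end{equation}
With a one-sided $b$, it avoids the curse of dimensionality whenever any estimator does.

\begin{thm}\label{main}
For every probability distribution $\mu$ on $\R$ the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Condition $M$ holds.
\item[{\rm(b)}] For every $\eps>0$ we have $\sup_dN_0(d,\eps)<\infty$.
\item[{\rm(c)}] For every $\eps>0$ we have $\sup_dN(d,\eps)/d<\infty$.
\item[{\rm(d)}] For every $\eps>0$ there is an $\eps'>0$ such that, for all $d$ and all $F,F'$ on $\R^d$ with observation distribution functions $G,G'$, the inequality $\|G-G'\|_\infty\leq\eps'$ implies $\Lev(F,F')\leq\eps$.
\end{itemize}
Under {\rm(a)} the estimator (\ref{est}), with a one-sided $b$, attains {\rm(b)} and {\rm(c)}. If {\rm(a)} fails, then {\rm(b)}, {\rm(c)} and {\rm(d)} fail even when $\mathbf Y$ is known to have independent coordinates.
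\end{thm}

The factor $d$ in (c) cannot be reduced. Lemma \ref{testing}(iii), applied to the point masses at $0$ and $1$, gives $N(d,\eps)\geq d/64$ for $\eps\leq1/32$. This holds for every error law, and also in the absence of errors.

For bounded errors we can describe the other side of the dichotomy.

\begin{thm}\label{poly}
Assume that $\mu$ has bounded support and that $\Lambda$ has a zero with positive real part. For every $\eps>0$ there is a constant $C_\eps$ such that $N_0(d,\eps)\leq C_\eps d^{C_\eps}$ for all $d$. For every $k$ there is an $\eps>0$ such that $N_0(d,\eps)\geq d^k$ for all large $d$.
\end{thm}

\begin{rem}{\rm
Condition $M$ is not invariant under reflection, because $F$ records the probabilities of lower orthants. For upper orthants it has to be imposed on $-Z$. If a symmetric law satisfies it, then reflecting coordinates shows that each of the $2^d$ types of orthant can be treated in the same way.}
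\end{rem}

\begin{rem}{\rm
The zeros matter because the support of $F$ is unrestricted. If $F$ is known to be concentrated on $[0,A]^d$, with $A$ fixed, then $\beta<\infty$ alone gives (b), (c) and (d). Indeed, only points $x\geq0$ need to be considered, so the approximation in (\ref{appr}) is needed on $(-\infty,A]$ only. The measure $\nu$ in the proof of Lemma \ref{exist}(i) then has bounded support. By Titchmarsh's convolution theorem the supports of $\nu$ and $\nu*\mu$ have the same right endpoint, which forces $\nu=0$.}
\end{rem}

\section{Rates of convergence}\label{rates}

Let $\eps_{n,d}=\inf\{\eps:N(d,\eps)\leq n\}$ be the minimax L\'evy error. The next theorem shows that in high dimension it is governed by the mass of the errors near their endpoint.

\begin{thm}\label{edge}
Assume that $\mu$ has bounded support and satisfies Condition $M$ and (\ref{ordinary}). Assume also that $ct^\alpha\leq p(t)\leq Ct^\alpha$ for $0<t\leq1$, where $\alpha>0$. For all sufficiently small $\eps$ and all $d\geq\eps^{-5\alpha-2}$, both $\log N_0(d,\eps)$ and $\log(N(d,\eps)/d)$ lie between
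$$
c\,\eps^{-\alpha}\qquad\mbox{and}\qquad C\eps^{-\alpha}\log^2(1/\eps).
$$
The upper bound holds for all $d$. Hence $\eps_{n,d}=(\log(n/d))^{-1/\alpha+o(1)}$ if $n/d\to\infty$ and $d\geq(\log(n/d))^{5+3/\alpha}$.
\end{thm}

We have not closed the logarithmic gap in general. For uniform errors we can, with the exact constant.

\begin{thm}\label{uniform}
For Uniform$[0,1)$ errors we have, as $\eps\to0$, uniformly in $d\geq\eps^{-5}$,
$$
\log N_0(d,\eps)\ \sim\ \log\frac{N(d,\eps)}d\ \sim\ \frac1\eps\log\frac1\eps .
$$
The upper bounds hold uniformly in all $d\geq1$. Hence, if $n/d\to\infty$ and $d\geq\log^5(n/d)$,
$$
\eps_{n,d}\ \sim\ \frac{\log\log(n/d)}{\log(n/d)} .
$$
\end{thm}

\begin{rem}{\rm
For uniform errors the vector $\mathbf T$ of fractional parts of $\mathbf X$ is uniform on the unit cube and independent of $\mathbf Y$. If $\mathbf Y\in[0,1]^d$, the integer part of $X_j$ is the indicator of $Y_j>T_j$. This is the $d$-variate form of the link with quadrant censoring in Bene\v{s}ov\'a et al.\ (2011). Our lower bound uses distributions on the unit cube only. So the statements on $N$ and $\eps_{n,d}$ in Theorem \ref{uniform} also hold for $d$-variate current status data with uniform inspection times.}
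\end{rem}

\begin{rem}\label{credit}{\rm
At resolution $h$, uniform errors act like erasures with retention probability $h$. For $h<1/2$, Polyanskiy, Suresh and Wu (2017) show that accuracy $\eps$ under such erasures takes about $\eps^{-2(1-h)/h}$ observations. With $h=2\eps$ this accounts for the exponent in Theorem \ref{uniform}. The upper bound for $N_0$ can be deduced from their theorem once the reduction is made, and the function $U$ in our lower bound is modelled on theirs. Laguerre polynomials occur in related extremal problems in Polyanskiy and Wu (2019).

Two further steps are needed for $N$. One is uniformity in $x$ at the cost of a factor $d$, with no $\log d$. The other is a lower bound with the sharp constant in a dimension that is only polynomial in $1/\eps$. The lower bound of Polyanskiy et al.\ needs a dimension comparable to the sample size, and that of De et al.\ has an unspecified constant in the exponent.}
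\end{rem}

\section{Examples}\label{examples}

\begin{exam}{\rm
A sum of $\alpha$ independent uniform variables has, after centering and scaling, characteristic function $(\sin t/t)^\alpha$. The density proportional to $(1-z^2)^{\alpha-1}$ on $(-1,1)$, with $\alpha>0$, has a characteristic function proportional to $t^{1/2-\alpha}J_{\alpha-1/2}(t)$. The zeros of this function are real and simple, and (\ref{ordinary}) follows from the asymptotic expansion of the Bessel function and its derivative. Theorems \ref{main} and \ref{edge} apply to both families. The Epanechnikov and biweight densities are the cases $\alpha=2$ and $\alpha=3$ of the second.}
\end{exam}

\begin{exam}{\rm
Normal, Laplace and exponential errors have $\beta=\infty$, so (b), (c) and (d) of Theorem \ref{main} fail. If $-Z$ is standard exponential then $\Lambda(s)=1/(1+s)$, and they hold.}
\end{exam}

\begin{exam}{\rm
Let the error density take the values $q,1-2q,q$ on three adjacent unit intervals, where $0<q\leq1/2$. Its characteristic function is that of a uniform law times $1-2q+2q\cos t$. All zeros are real if and only if $q\geq1/4$. So $N_0$ is bounded in $d$ for $q\geq1/4$, while Theorem \ref{poly} applies for $0<q<1/4$. As $q\to0$ these laws tend in total variation to the uniform law, for which $N_0$ is bounded again.}
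\end{exam}

\section{Proofs}\label{proofs}

We use the following facts on the half plane $\re s>0$, see Hoffman (1962, Chapters 5, 7 and 8). The Hardy space $H^2$ consists of the Laplace transforms $\hat b(s)=\int e^{-sy}b(y)dy$ of the functions in $L^2(0,\infty)$. If $\Lambda\not\equiv0$ is bounded and analytic, then $\log|\Lambda(it)|$ is integrable for the Cauchy law. Moreover $\Lambda$ is the product of a Blaschke product, a singular inner function, a factor $e^{-\tau s}$ with $\tau\geq0$, and an outer function. A function is outer if the logarithm of its modulus is the Poisson integral of its boundary values. If $\Lambda$ is bounded and outer, then $\Lambda H^2$ is dense in $H^2$ (Beurling and Lax).

We also use that the expected uniform deviation of the empirical measure, over a class of sets of Vapnik-Chervonenkis dimension $D$, is at most an absolute constant times $\sqrt{D/n}$. For lower orthants in $\R^d$ one has $D=d$. See Devroye and Lugosi (2001, Chapters 3 and 4). Three auxiliary lemmas are proved in Section \ref{aux}.

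\subsection{Proof of Lemma \ref{zeros}}

If $\Lambda(s_0)=0$ with $\re s_0>0$, then $v(y)=\re(s_0e^{-s_0y})$ solves (\ref{WH}) and has integral one over $(0,\infty)$. So Condition $M$ fails.

Now let $\Lambda$ have no zeros in the half plane. With $\beta=0$ it is bounded there by one, and it extends analytically across the imaginary axis. Its singular measure is therefore carried by its zeros on the axis, which are isolated. An atom at $it_0$ would give $|\Lambda(\sigma+it_0)|\leq e^{-c/\sigma}$ as $\sigma\downarrow0$, which is impossible at a zero of finite order. Also $\tau=0$, since $\Lambda(\sigma)\geq p(t)e^{-\sigma t}$ for all $\sigma,t>0$. Hence $\Lambda$ is outer.

Let $v\in L^1(0,\infty)$ solve (\ref{WH}). Then so does $v_h(y)=\int_0^hv(y+u)du$, $y>0$, which is bounded and integrable and so lies in $L^2$. For $b\in L^2(0,\infty)$ we get
$$
\int_0^\infty v_h\,Kb=\int_0^\infty b\,(v_h*\mu)=0 .
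$$
The transform of $Kb$ is $\Lambda\hat b$, so the functions $Kb$ are dense in $L^2(0,\infty)$. Thus $v_h=0$ for all $h$, and $v=0$.

Finally, a symmetric law with $\beta<\infty$ has bounded support. Its moment generating function is entire and even, and a shift of the law does not change the zeros. This gives the last statement.\hfill$\Box$

\subsection{Proof of Lemma \ref{Inversion}}

We may take $x=0$. Since the errors are independent,
$$
\Pi(w):=\ex\prod_j\big(1-a(X_j)-wb(X_j)\big)=\ex\prod_j\big(1-Ka(Y_j)-wKb(Y_j)\big).
$$
We first show that $|\Pi(w)|\leq1$ for $|1-w|\leq r$. For $y\leq2\eta$ the factor on the right is $1-Ka(y)\in[1/2,1]$. For $y>2\eta$ we have $Ka(y)\geq p/2$ and
$|1-w\phi(y)|=|1-\phi(y)+\phi(y)(1-w)|\leq r$. As $|w|\leq3$,
$$
|1-Ka(y)-wKb(y)|\leq(1-Ka(y))\,|1-w\phi(y)|+3\delta\leq\Big(1-\frac p2\Big)\Big(1+\frac p4\Big)+\frac p4\leq1 .
$$

At $w=1$ the factor is within $\delta$ of $(1-Ka)(1-\phi)\geq0$, so it lies in $[-\delta,1]$. It equals one for $y\leq0$, and has modulus at most $\delta$ for $y\geq\eps$. Therefore
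\begin{equation}\label{atone}
F(0)-\delta\leq\Pi(1)\leq F(\eps\one)+\delta .
\end{equation}
Put $k(w)=(r^2-1+w)/(r^2w)$, so that $k(1)=1$. On the circle $|1-w|=r$ we have $r^2-1+w=-(1-w)\bar w$, and hence $|k(w)|=1/r$. This circle encloses $0$ and $1$, so the residue theorem gives
$$
\Big|\Pi(1)-\int T\,dG\Big|=\Big|\frac1{2\pi i}\oint_{|1-w|=r}\Pi(w)k(w)^m\frac{dw}{w-1}\Big|\leq r^{-m}\leq\frac\eps4 .
$$
In the last step we used $\log r\geq p/5$. Together with (\ref{atone}) this proves (\ref{inv}).

On $|w|=\tau\leq1/2$ we have $|k(w)|\leq1/\tau$. So every polynomial $P$ satisfies
\begin{equation}\label{cauchy}
\Big|\frac1{2\pi i}\oint_{|w|=\tau}P(w)k(w)^m\frac{dw}{1-w}\Big|\leq\tau^{-m}\max_{|w|=\tau}|P(w)| .
\end{equation}
For $\tau=1/(2dV)$ the product in (\ref{T}) has modulus at most $(1+1/(2d))^d<2$. This gives the first bound on $T$. If $b$ is one-sided, then $a=1/2$ wherever $b\neq0$. For $\tau=1/(2V)$ every factor then has modulus at most one, which gives the second bound.

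To prove (\ref{stab}), write $b=b_1-b_2$. Here $b_1$ and $b_2$ are continuous and nondecreasing, vanish on $(-\infty,2\eta]$, and satisfy $b_1+b_2\leq V$. Put $S=1-a-w_1b_1-w_2b_2$ and
$$
\Delta(w_1,w_2)=\int\prod_jS(u_j-x_j)\,d(G-G')(u).
$$
For complex $w_1,w_2$ of modulus at most $1/(2V)$ we have $|S|\leq1$, so $|\Delta|\leq2$. For $w_1,w_2\in[0,1/(2V)]$ the function $S$ is continuous, nonincreasing and nonnegative, and $S(0)=1$. Then $S(y)=\Pr(\xi\geq y)$ for a random variable $\xi\in[0,\infty]$. With a vector $\boldsymbol\xi$ of independent copies we get
$$
|\Delta(w_1,w_2)|=|\ex(G-G')(x+\boldsymbol\xi)|\leq\|G-G'\|_\infty .
$$
By the two-constants theorem, an analytic function that is bounded by $2$ on a disc and by $2t\leq2$ on one radius is bounded by $2t^{\theta_0}$ on the concentric disc of half the radius. Here $\theta_0\in(0,1]$ is absolute. Apply this in $w_1$ and then in $w_2$. With $\theta=\theta_0^2$ we obtain $|\Delta(w,-w)|\leq2\|G-G'\|_\infty^\theta$ for $|w|\leq1/(4V)$. Now use (\ref{cauchy}) with $\tau=1/(4V)$.\hfill$\Box$

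\subsection{Proof of Lemma \ref{exist}}

The function $\chi$ is continuous, vanishes on $(-\infty,2\eta]$, and has total variation at most two. So $\chi_1=\chi-K\chi$ belongs to the space $C_0$ of continuous functions that vanish on $(-\infty,2\eta]$ and at infinity. We take $b=\chi+b_1$, and have to choose $b_1$ so that $Kb_1$ is close to $\chi_1$.

(i) It suffices to show that the functions $Kb_1$, with $b_1$ smooth and compactly supported in $(2\eta,\infty)$, are dense in $C_0$. Let the finite signed measure $\nu$ on $(2\eta,\infty)$ annihilate them. Then $\nu*\mu$ vanishes on $(2\eta,\infty)$. For $h>0$ the function $v(y)=\nu((2\eta+y,2\eta+y+h])$, $y>0$, is integrable, and for $x>0$
$$
\int v(x-z)\mu(dz)=(\nu*\mu)((2\eta+x,2\eta+x+h])=0 .
$$
By Condition $M$ we have $v=0$ for every $h$, so $\nu=0$. The Hahn-Banach theorem gives the density.

(ii) Let $\mu$ be concentrated on $[-A,0]$. Then $\chi_1$ vanishes outside $[2\eta,2A+1]$ and has Lipschitz constant at most $C/\eps$. Writing $\|f\|_{1,2}^2=\int(|f|^2+|f'|^2)$, we get $\|\chi_1\|_{1,2}\leq C/\eps$.

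For $0<\sigma<1$ let $E_\sigma$ be the outer function with $|E_\sigma(it)|=\min(1,|\Lambda(it)|/\sigma)$ and $E_\sigma(1)>0$. Then $|E_\sigma|\leq1$ and $E_\sigma(1)=e^{-\psi(\sigma)}$, where
$$
\psi(\sigma)=\int\log^+\frac\sigma{|\Lambda(it)|}\,\frac{dt}{\pi(1+t^2)}\to0\quad\mbox{as }\sigma\to0,
$$
by dominated convergence. Poisson's formula gives
$$
\int|1-E_\sigma(it)|^2\frac{dt}{\pi(1+t^2)}\leq2-2E_\sigma(1)\leq2\psi(\sigma).
$$
Define $b_1$ by $\hat b_1=\hat\chi_1E_\sigma/\Lambda$ on the imaginary axis. It is continuous, and
\begin{equation}\label{bone}
\|b_1\|_\infty\leq\|b_1\|_{1,2}\leq C/(\eps\sigma).
\end{equation}
The transform of $Kb_1$ is $\hat\chi_1E_\sigma$. Since $e^{2\eta s}\hat\chi_1(s)\in H^2$ and $E_\sigma$ is bounded and analytic, $Kb_1$ vanishes on $(-\infty,2\eta]$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{err}
\|Kb_1-\chi_1\|_\infty\leq\frac1{2\pi}\int|\hat\chi_1(it)|\,|1-E_\sigma(it)|\,dt\leq\frac C\eps\,\psi(\sigma)^{1/2}.
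\end{equation}
Take $\sigma$ small and replace $b_1$ by its real part.

(iii) By Lemma \ref{zeros} and its proof, $\Lambda$ is now outer. So $E_\sigma/\Lambda$ is outer with boundary values bounded by $1/\sigma$, and it is bounded on the half plane. Hence $b_1$ itself vanishes on $(-\infty,2\eta]$. By (\ref{ordinary}) we have $\psi(\sigma)\leq C\sigma^\gamma$. As $\delta\leq\eps/12$, a choice $\sigma=\delta^C$ makes (\ref{err}) at most $\delta/2$.

It remains to cut off $b_1$. Let $\zeta$ equal one on $(-\infty,R]$, zero on $[2R,\infty)$, and be linear in between, where $R=2A+1+2A\|b_1\|_\infty/\delta$. Then $\zeta\chi_1=\chi_1$ and
$|K(\zeta b_1)-\zeta Kb_1|\leq A\|b_1\|_\infty/R\leq\delta/2$. So $\chi+\zeta b_1$ is a one-sided approximate inverse. Its total variation is at most $2+\sqrt{2R}\,\|b_1\|_{1,2}+\|b_1\|_\infty$, which is at most $\delta^{-C}$ by (\ref{bone}).\hfill$\Box$

\subsection{Proof of Lemma \ref{Laguerre}}

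We use that $|L_k(t)|\leq e^{t/2}$ for $t\geq0$ and that $\int_0^\infty e^{-t}L_k(t)dt=1_{\{k=0\}}$, see Szeg\H{o} (1975, (7.21.3) and (5.1.1)). The first fact gives the bound on $\omega$.

The second formula in (\ref{tele}), for a point mass at $y$, shows that
$$
\Pr(y+Z\in I_h)=\int_0^h1_{\{y>u\}}du=h\min(y^+/h,1).
$$
Given $\mathbf Y$, let $S$ be a sum of independent Bernoulli variables with means $\min((Y_j-x_j)^+/h,1)$. Then $Q(\mathbf X-x)$ has the law of a variable $Q$ that is Binomial$(S,h)$ given $S$. Moreover $\Pr(S=0)=h^{-d}\int_{[0,h]^d}F(x+u)du$. Put $\bar\rho=1-h+h\rho\leq1$. From
$\ex\big(\rho^Q\binom Qi\,\big|\,S\big)=\binom Si(h\rho)^i\bar\rho^{\,S-i}$ we get
$$
\ex(\omega(Q)\,|\,S)=\bar\rho^{\,S}\int_0^\lambda e^{-t}L_S(t)\,dt
=1_{\{S=0\}}-\bar\rho^{\,S}\int_\lambda^\infty e^{-t}L_S(t)\,dt .
$$
The last term has modulus at most $2e^{-\lambda/2}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

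Assume (a). Fix $\eps<1$ and take a one-sided $b$ from Lemma \ref{exist}(i). Neither $V$ nor $m$ depends on $d$. By (\ref{inv}) the estimator (\ref{est}) is $\eps$-accurate wherever it is within $\eps/2$ of its mean. At one point we use Chebyshev's inequality and $|T|\leq(2V)^m$. For all points simultaneously we use (\ref{stab}) with $G'=G_n$, and $\ex\|G_n-G\|_\infty\leq C\sqrt{d/n}$. This gives
\begin{equation}\label{upper}
N_0(d,\eps)\leq C\eps^{-2}(2V)^{2m},\qquad N(d,\eps)\leq Cd\,\big((4V)^m/\eps\big)^{2/\theta},
\end{equation}
which proves (b) and (c). Applying (\ref{inv}) to $F$ and $F'$, and then (\ref{stab}), we find
$$
\Lev(F,F')\leq\eps+2(4V)^m\|G-G'\|_\infty^\theta .
$$
Since $\eps$ is arbitrary, (d) follows.

Now assume that (a) fails. Then there is a real nonzero $v\in L^1(0,\infty)$, extended by zero, with $v*\mu=0$ almost everywhere on $(\beta,\infty)$. If $\beta=\infty$ this requirement is empty. It is preserved when $v$ is replaced by $v(y+t)1_{\{y>0\}}$ with $t>0$, so we may assume $\int v\neq0$. Let $\kappa_\pm$ be the integrals of the positive and negative parts $v^\pm$. Multiplying $v$ by a constant, we arrange that
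$$
\kappa_++\kappa_-=\tfrac12,\qquad \kappa:=\kappa_+-\kappa_->0 .
$$
Let $f_0(y)=e^y1_{\{y<0\}}$. The density $g_0=f_0*\mu$ is positive on $(-\infty,\beta)$ and zero elsewhere. Define the probability densities
\begin{equation}\label{fpm}
f_\pm=\Big(1-\frac{\kappa_\pm}d\Big)f_0+\frac{v^\pm}d,\qquad g_\pm=f_\pm*\mu .
\end{equation}
Then $g_+-g_-=\varrho/d$, where $\varrho=v*\mu-\kappa g_0$ is integrable and vanishes almost everywhere on $\{g_0=0\}$. Also $g_++g_-\geq\max(g_0,|\varrho|/d)$. So the Hellinger distance $\Hel_d$ of $g_+$ and $g_-$ satisfies
\begin{equation}\label{small}
d\,\Hel_d^2\leq d\int\frac{(g_+-g_-)^2}{g_++g_-}\leq\int_{g_0>0}\min\Big(|\varrho|,\frac{\varrho^2}{d\,g_0}\Big)\to0\quad\mbox{as }d\to\infty .
\end{equation}

Fix $\eps\leq\kappa/128$ with $\int_0^{2\eps}v^+\leq\kappa/2$. For $\sigma\in\{-,+\}^d$ let $F_\sigma$ have density $\prod_jf_{\sigma_j}(y_j)$. Given $\sigma$ and $\sigma'$, let $S=\{j:\sigma_j=-,\ \sigma_j'=+\}$. Put $x_j=0$ for $j\in S$ and $x_j=\infty$ otherwise. By the mean value theorem and $(1-1/(2d))^d\geq1/2$,
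\begin{equation}\label{gap}
F_\sigma(x)-F_{\sigma'}(x+2\eps\one)\geq\Big(1-\frac{\kappa_-}d\Big)^{|S|}-\Big(1-\frac{\kappa_-+\kappa/2}d\Big)^{|S|}\geq\frac{\kappa|S|}{4d}.
\end{equation}
This exceeds $2\eps$ when $|S|>d/16$.

Take first the two constant sign vectors. The corresponding distribution functions have L\'evy distance at least $2\eps$. Their observation laws have Hellinger distance at most $\sqrt d\,\Hel_d\to0$. So (d) fails, and by Lemma \ref{testing}(i) so does (b).

If $\sigma$ and $\sigma'$ differ in more than $d/8$ places, then $|S|>d/16$, possibly after exchanging them. Lemma \ref{testing}(ii) gives $N(d,\eps)\geq1/(16\Hel_d^2)$. By (\ref{small}) we have $N(d,\eps)/d\to\infty$, so (c) fails.\hfill$\Box$

\subsection{Proof of Theorem \ref{poly}}

Take $b$ from Lemma \ref{exist}(ii). Lemma \ref{Inversion} and Chebyshev's inequality give $N_0(d,\eps)\leq C\eps^{-2}(2dV)^{2m}$, which is the upper bound.

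For the lower bound let $\mu$ be concentrated on $[-A,0]$, and let $\Lambda(s_0)=0$ with $\re s_0>0$. In (\ref{fpm}) take $v(y)=c\,\re(s_0e^{-s_0y})$, $y>0$. The function $v*\mu$ vanishes outside $[-A,0]$. On that interval
$$
v*\mu(x)=-c\,\re\Big(s_0e^{-s_0x}\int_{z\geq x}e^{s_0z}\mu(dz)\Big),\qquad g_0(x)\geq e^{-A}\Pr(Z>x).
$$
Hence $|\varrho|\leq Cg_0\leq2Cg_-$ almost everywhere.

For $0\leq t\leq1$ let $F^{(t)}$ have independent coordinates with density $(1-t)f_-+tf_+$. An observed coordinate has density $g_-(1+t\xi)$, where $\int g_-\xi=0$ and $|\xi|\leq C/d$. For complex $t$ the $L^1$ norm of this function is at most $(1+C|t|^2/d^2)^{1/2}$, by the Cauchy-Schwarz inequality. So the $d$-fold product has norm at most $C$ for $|t|\leq\sqrt d$.

As $d\to\infty$, $F^{(t)}(0)$ tends uniformly to $e^{-\kappa_--\kappa t}$, which is not a polynomial. Apply Lemma \ref{moments} to this limit with $J=2k$, for an integer $k$, and $R=\sqrt d$. We obtain two mixtures $F,F'$ of the $F^{(t)}$ and a number $\kappa'>0$, not depending on $d$, such that for large $d$
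$$
F(0)-F'(0)\geq\kappa',\qquad \Hel^2(F,F')\leq Cd^{-k-1/2}.
$$
Moreover $F'(2\eps\one)-F'(0)\leq\int_0^{2\eps}|v|$. So $F$ and $F'$ are separated in the sense of Section \ref{aux} if $\eps$ is small. Lemma \ref{testing}(i) gives $N_0(d,\eps)\geq cd^{k+1/2}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{edge}}

We have $m\leq C\eps^{-\alpha}\log(1/\eps)$, and Lemma \ref{exist}(iii) gives $\log V\leq C\log(1/\eps)$. So the upper bounds follow from (\ref{upper}).

For the lower bounds let $\mu$ be concentrated on $[-A,0]$, and let $f_0,g_0$ be as in Section \ref{pfmain}. Let $f_1$ be the uniform density on $(2\eps,3\eps)$ and $g_1=f_1*\mu$. Put
$$
J=\Big\lfloor\frac1{160\,p(4\eps)}\Big\rfloor,\qquad \Theta=20J^2,\qquad B=\frac{e^A}{\eps\,p(\eps)},\qquad D=\lceil8\Theta^2B\rceil .
$$
For small $\eps$ we have $J\geq c\eps^{-\alpha}$ and $D\leq\eps^{-5\alpha-2}$. For $0\leq t\leq1$ let $F^{(t)}$ on $\R^D$ have independent coordinates with density $f_0+(t\Theta/D)(f_1-f_0)$. Then
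$$
F^{(t)}(0)=F^{(t)}(2\eps\one)=\varphi(t):=(1-t\Theta/D)^D .
$$
No polynomial $P$ of degree at most $J$ is within $1/4$ of $\varphi$ on $[0,1]$. Otherwise the Markov brothers' inequality $\|P'\|_\infty\leq2J^2\|P\|_\infty$ would give
$$
\frac12-e^{-3}\leq P(0)-P(3/\Theta)\leq\frac3\Theta\cdot2J^2\cdot\frac54=\frac38,
$$
which is false.

The mass $p'$ of $g_1$ on $(-\eps,\infty)$ is at most $p(4\eps)$. On $(-\infty,-\eps]$ we have $g_1\leq Bg_0$. Indeed, $g_1\leq1/\eps$, $g_1$ vanishes to the left of $-A$, and $g_0\geq e^{-A}p(\eps)$ on $[-A,-\eps]$. Write
$$
g_1-g_0=\big(g_11_{(-\eps,\infty)}-p'g_0\big)+g_0\xi,\qquad \xi=\frac{g_1}{g_0}1_{(-\infty,-\eps]}-(1-p').
$$
The first term has $L^1$ norm at most $2p'$. Further $\int g_0\xi=0$ and $\int g_0\xi^2\leq B$. So, for complex $|t|\leq4$, the observation density under $F^{(t)}$ has $L^1$ norm at most
$$
\Big(\Big(1+\frac{16\Theta^2B}{D^2}\Big)^{1/2}+\frac{8p'\Theta}D\Big)^D\leq\exp\Big(\frac{8\Theta^2B}D+8p'\Theta\Big)\leq e^{1+J}.
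$$
Lemma \ref{moments} with $R=4$ now gives mixtures $F^+,F^-$ such that $F^+(0)-F^-(2\eps\one)\geq1/2$ and $\Hel^2(F^+,F^-)\leq e(e/4)^J$. Both lower bounds follow from Lemma \ref{testing}(iii), as $\log D=o(J)$. The statement on $\eps_{n,d}$ follows because $N$ is nonincreasing in $\eps$.\hfill$\Box$

\subsection{Proof of Theorem \ref{uniform}}

Write $\ell=\log(1/\eps)$, and let $\eps$ be small.

\medskip

\noindent{\bf Upper bounds.} In Lemma \ref{Laguerre} take $h=2\eps-\eps^2$, $\rho=1-\eps$ and $\lambda=2\log(4/\eps)$. Then
$$
|\omega(k)|\leq\Gamma\rho^k,\qquad\mbox{where }\ \log\Gamma=(1+o(1))\,\ell/(2\eps).
$$
Let $M=\lceil\eps^{-2}\rceil$. For $x\in\R^d$ let $x'$ be obtained by rounding the coordinates of $x-\eps\one$ upwards to multiples of $1/M$. Then $x-\eps\one\leq x'$ and $x'+h\one\leq x+\eps\one$. Define
$$
\hat F_n(x)=\frac1n\sum_{i=1}^n\omega(Q(\mathbf X_i-x')).
$$
By Lemma \ref{Laguerre} this is $\eps$-accurate wherever it is within $\eps/2$ of its mean. Chebyshev's inequality gives $N_0\leq C\Gamma^2\eps^{-2}$.

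Next write $\omega(Q)=\sum_{k\geq0}(\omega(k)-\omega(k+1))1_{\{Q\leq k\}}$. By Lemma \ref{VC},
$$
\ex\sup_x|\hat F_n(x)-\ex\hat F_n(x)|\leq C\Gamma\sum_{k\geq0}\rho^k\Big(\frac dn\log(M(k+2))\Big)^{1/2}\leq\frac{C\Gamma}{\eps^2}\sqrt{\frac dn}.
$$
Hence $N\leq C\Gamma^2\eps^{-6}d$. This proves both upper bounds.

\medskip

\noindent{\bf Lower bounds.} We now choose the parameters differently:
$$
h=2\eps+\eps^2,\qquad \rho=1-\eps^2,\qquad \lambda=\ell-2\log\ell,\qquad J=\lceil\eps^{-4}\rceil,\qquad D=\lceil\eps^{-5}\rceil .
$$
On the unit disc let
$$
U(z)=\sum_{s\geq0}U_sz^s=(1-z)^2\exp\Big(-\lambda\,\frac{1+z}{1-z}\Big).
$$
We have $|U'|\leq4+2\lambda$. Parseval's identity and the Cauchy-Schwarz inequality give $\sum|U_s|\leq1+(\pi/\sqrt6)(4+2\lambda)\leq4\lambda$. Define
$$
\sum_s\Delta_sz^s=\frac{1-z}{16\lambda}\sum_{s\leq J}U_s\rho^sz^s .
$$
Then $\sum\Delta_s=0$, $\sum|\Delta_s|\leq1/2$ and $\Delta_0=e^{-\lambda}/(16\lambda)\geq32\eps$.

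Complete the positive and the negative part of $\Delta$ to probability distributions $P^+$ and $P^-$ by adding the same multiple of the uniform law on $\{0,\ldots,D\}$. That multiple is at least $3/4$. Under $F^\pm$, draw $s$ from $P^\pm$, set $s$ randomly chosen coordinates of $\mathbf Y\in\R^D$ equal to $h$, and set the others equal to $0$. Then $F^+(0)-F^-(2\eps\one)=\Delta_0\geq32\eps$. By Lemma \ref{testing}(iii) it remains to show that
\begin{equation}\label{goal}
\Hel^2(F^+,F^-)\leq\exp(-(1-o(1))\,\ell/\eps).
\end{equation}

The fractional parts $T_j$ of the $X_j$ are independent, uniform and independent of $\mathbf Y$. If $T_j\geq h$ then $X_j=T_j$, whatever the value of $Y_j$. If $T_j<h$ then $X_j$ reveals $Y_j$. Let $\Hel_k$ be the Hellinger distance between the two laws of $(Y_1,\ldots,Y_k)$. It increases with $k$. By exchangeability, $\Hel^2(F^+,F^-)$ is the mean of $\Hel_k^2$ for $k$ distributed as Binomial$(D,h)$. With $R=\lceil(1+\eps)hD\rceil$, Chernoff's bound gives
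\begin{equation}\label{chern}
\Hel^2(F^+,F^-)\leq\Hel_R^2+2\exp(-\eps^{-2}/2).
\end{equation}

The number of nonzero values among $Y_1,\ldots,Y_R$ is a sufficient statistic. If $s$ is uniform on $\{0,\ldots,D\}$, this number is uniform on $\{0,\ldots,R\}$. So under $F^\pm$ each value $k$ has probability at least $1/(2R+2)$. If $e_k$ is the difference of the two probabilities, then $\Hel_R^2\leq(R+1)^2\max_ke_k^2$.

Put $q=R/D\sim2\eps$, $z_1=1-q+qw_1$ and $z_2=1-q+qw_2$, and consider
$$
\Psi=\sum_s\Delta_sz_1^sz_2^{D-s}.
$$
The coefficient of $w_1^kw_2^{R-k}$ in $\Psi$ is $e_k\binom DRq^R(1-q)^{D-R}$. The binomial probability here is at least $1/(D+1)$, because $R$ is the mode. Therefore
\begin{equation}\label{HR}
\Hel_R\leq(D+1)^2\max_{|w_1|=|w_2|=1}|\Psi| .
\end{equation}

Let $|w_1|=|w_2|=1$. If $|z_2|^2\leq1-\eps^3$, then $|\Psi|\leq|z_2|^{D-J-1}\leq\exp(-\eps^{-2}/4)$. Suppose next that $|z_2|^2>1-\eps^3$, and put $z=\rho z_1/z_2$. Then $|z|\leq1-\eps^2/2$, and
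$$
|\Psi|\leq|U(z)|+|z|^J\leq4\exp\Big(-\lambda\frac{1-|z|^2}{|1-z|^2}\Big)+\exp(-\eps^{-2}/2).
$$
With $q'=q/(1-q)$ we have $|1-z_i|^2=q'(1-|z_i|^2)$ for $i=1,2$. This gives $|z_2-\rho|\leq3\eps^2$, while $|z_2|^2-\rho^2\geq\eps^2$. By the triangle and Cauchy-Schwarz inequalities,
\begin{align*}
|z_2-\rho z_1|&\leq3\eps\,(|z_2|^2-\rho^2)^{1/2}+\sqrt{q'}\,(\rho^2-\rho^2|z_1|^2)^{1/2}\\
&\leq(9\eps^2+q')^{1/2}(|z_2|^2-\rho^2|z_1|^2)^{1/2}.
\end{align*}
Hence $(1-|z|^2)/|1-z|^2\geq1/(9\eps^2+q')\sim1/(2\eps)$. In both cases $|\Psi|\leq\exp(-(1-o(1))\ell/(2\eps))$. With (\ref{chern}) and (\ref{HR}) this proves (\ref{goal}).

Finally, for $\eps=t\log\log(n/d)/\log(n/d)$ with $t>0$ fixed, we have $\ell/\eps\sim t^{-1}\log(n/d)$, and eventually $\eps^{-5}\leq\log^5(n/d)$. Taking $t>1$ and $t<1$ gives the statement on $\eps_{n,d}$.\hfill$\Box$

\subsection{Some inequalities}\label{aux}

Let $\Hel(F,F')$ be the Hellinger distance between the laws of one observation under $F$ and $F'$, so that $\Hel^2=\int(\sqrt{dG}-\sqrt{dG'})^2$. Call $F$ and $F'$ {\em separated} if, possibly after exchanging them,
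$$
F(x)>F'(x+2\eps\one)+2\eps\quad\mbox{for some }x .
$$
Infinite coordinates of $x$ are allowed, since they can be replaced by large finite ones. The first lemma adapts the methods of Le Cam and Assouad, see Tsybakov (2009, Chapter 2).

\begin{lem}\label{testing}
{\rm(i)} If $F$ and $F'$ on $\R^d$ are separated, then $N_0(d,\eps)\geq1/(4\Hel^2(F,F'))$.

\noindent{\rm(ii)} Let $F_\sigma$, $\sigma\in\{-,+\}^k$, be distribution functions on $\R^d$. Assume that $F_\sigma$ and $F_{\sigma'}$ are separated if the indices differ in more than $k/8$ places, and that $\Hel(F_\sigma,F_{\sigma'})\leq\Hel_0$ if they differ in one place. Then $N(d,\eps)\geq1/(16\Hel_0^2)$.

\noindent{\rm(iii)} Let $F^+$ and $F^-$ on $\R^D$ satisfy $F^+(0)-F^-(2\eps\one)\geq32\eps$, and put $\Hel=\Hel(F^+,F^-)$. For all $d\geq D$ we have $N_0(d,\eps)\geq1/(4\Hel^2)$ and $N(d,\eps)\geq d/(32D\Hel^2)$.
\end{lem}

\noindent{\bf Proof}

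(i) No estimate is $\eps$-accurate at $x+\eps\one$ for both $F$ and $F'$. So a successful estimator forces the two laws of the sample to have total variation distance at least $1/2$. That distance is at most $\sqrt n\,\Hel(F,F')$.

(ii) Given a successful estimator, choose an index $\hat\sigma$ for which it is $\eps$-accurate at the finitely many points that witness the separations. If there is none, choose $\hat\sigma$ arbitrarily. With probability at least $3/4$, $\hat\sigma$ is wrong in at most $k/8$ places. So the expected fraction of wrong places is at most $3/8$. By Assouad's lemma this expectation is at least $(1-\sqrt n\,\Hel_0)/2$ for some $\sigma$.

(iii) For $N_0$, set the additional coordinates equal to zero and use (i). For $N$, form $k=\lfloor d/D\rfloor\geq d/(2D)$ disjoint blocks of $D$ coordinates. Under $F_\sigma$, choose a block $i$ uniformly, fill it with a draw from $F^{\sigma_i}$, and set all other coordinates equal to zero. By convexity of $\Hel^2$ we can take $\Hel_0^2=\Hel^2/k$.

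If $\sigma$ and $\sigma'$ differ in more than $k/8$ places, we may assume that $S=\{i:\sigma_i=+,\ \sigma'_i=-\}$ has more than $k/16$ elements. Let $x$ be zero on the blocks in $S$ and infinite elsewhere. Then $F_\sigma(x)-F_{\sigma'}(x+2\eps\one)\geq32\eps|S|/k>2\eps$, and (ii) applies.\hfill$\Box$

\medskip

The second lemma is the moment matching argument of Lepski, Nemirovski and Spokoiny (1999), combined with Cauchy's estimates.

\begin{lem}\label{moments}
Let the continuous function $\varphi$ on $[0,1]$ have uniform distance $E>0$ from the polynomials of degree at most $J$. There are probability measures $\pi,\pi'$ on $[0,1]$ with $\int\varphi\,d(\pi-\pi')=2E$ and the following property. If $t\mapsto g^{(t)}$ is a polynomial with coefficients in $L^1(\R^d)$, and $\|g^{(t)}\|_1\leq B$ for complex $|t|\leq R$, where $R\geq2$, then
$$
\Big\|\int g^{(t)}\,(\pi-\pi')(dt)\Big\|_1\leq4BR^{-J-1}.
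$$
For mixtures of densities this also bounds the squared Hellinger distance.
\end{lem}

\noindent{\bf Proof}

By the Hahn-Banach theorem there is a signed measure of total variation one that annihilates the polynomials of degree at most $J$ and gives $\varphi$ the integral $E$. Let $\pi$ and $\pi'$ be twice its positive and negative parts. The coefficient of $t^k$ in $g^{(t)}$ has norm at most $BR^{-k}$, and only $k>J$ contributes. Summation gives the bound.\hfill$\Box$

\medskip

The last lemma is what keeps a factor $\log d$ out of Theorem \ref{uniform}.

\begin{lem}\label{VC}
Let $k\geq0$ and $M\geq1$ be integers. The class of the sets $\{u\in\R^d:Q(u-x)\leq k\}$, with $x\in M^{-1}\mathbb Z^d$, has Vapnik-Chervonenkis dimension at most $Cd\log(M(k+2))$, where $C$ is absolute.
\end{lem}

\noindent{\bf Proof}

Let $u^1,\ldots,u^D$ be shattered, and put $A_j(x_j)=\{i:u^i_j-x_j\in I_h\}$. For fixed $j$ and a fixed fractional part of $x_j$, these sets form a chain. So $A_j(x_j)$ is determined by that fractional part and by its cardinality.

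Let $S$ be a uniformly random subset of $\{1,\ldots,D\}$. For each of the $Md$ chains consider the maximum of $(|A|-3|A\cap S|)^+$ over its sets $A$. It is at most the maximum of a random walk $W_i$ that starts at zero and has equally likely steps $1$ and $-2$. Since $(3/2)^{W_i}$ is a supermartingale, this maximum has mean at most $\sum_{l\geq1}(2/3)^l=2$. So, for at least half of the subsets $S$, the $Md$ maxima add up to at most $4Md$.

Let such an $S$ be cut out by $x$. Every $i\in S$ lies in at most $k$ of the sets $A_j(x_j)$. Hence
$$
\sum_j|A_j(x_j)|\leq3kD+4Md .
$$
The fractional parts and the cardinalities determine $S$, and therefore
$$
2^{D-1}\leq M^d\binom{3kD+4Md+d}d\leq\Big(eM\Big(\frac{3kD}d+5M\Big)\Big)^d .
$$
Taking $d$th roots gives $D/d\leq C\log(M(k+2))$.\hfill$\Box$

\end{document}
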